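# A Short Proof of the Error Bound for Fast Frequent Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast frequent directions algorithm (SpFD) of Teng and Chu compresses $q$ blocks of a matrix $A$ by sparse subspace embedding and feeds them to frequent directions with sketch size $\ell$. Their main theorem bounds the additive error of the resulting rank-$k$ approximation. We give a short, self-contained proof from one scalar variance estimate, one telescoping sum and one use of Markov's inequality. The proof also gives more: the expected excess error is at most $(2+4/q)(k/\ell)\|A\|_F^2$, so the original requirement that $q\ell$ be quadratic in $k$ can be replaced by $q\ge4$.

## 1 Introduction

Low rank approximation asks for a matrix of rank at most $k$ that is close to a given $A\in\mathbb R^{n\times d}$. The truncated singular value decomposition (SVD) gives the optimal answer $A_k$, but it is costly for large inputs. Sketching methods instead search within the row space of a small matrix $B$ computed from $A$.

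Sparse subspace embedding (SpEmb) [2] builds $B$ quickly by adding up rows with random signs. Frequent directions (FD) [3], [4] builds it deterministically through repeated SVDs. Teng and Chu [1] combined the two in SpFD. Their Theorem 1 states that, for $\varepsilon,\delta\in(0,1)$, if

$$
q\ell\ge\frac{12(k^2+k)}{\varepsilon^2\delta}\qquad\text{and}\qquad \ell=\Big\lceil k+\frac{3k}{\varepsilon\delta}\Big\rceil, \tag{1}
$$

then with probability at least $1-\delta$ the output $\tilde A_k$ satisfies $\|A-\tilde A_k\|_F^2\le\|A-A_k\|_F^2+\varepsilon\|A\|_F^2$. Their proof, the only one we know of, establishes a subspace embedding through a four-case moment computation and then combines three probabilistic events with three properties of FD.

*Does this bound need a subspace embedding at all?* We show that it does not. For a fixed unit vector $w$, the row vector $w^TA$ is close to a combination of the compressed rows whose coefficient vector has length about one. FD keeps every such combination up to a small error. Applying these two facts to the $k$ leading left singular vectors of $A$, one at a time, proves the theorem.

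Section 2 recalls SpEmb and FD and identifies the earlier ideas that we use. Section 3 states SpFD, gives the proof and compares it with the original. Section 4 contains concluding remarks.

## 2 Related Work

Throughout, $1\le k\le\operatorname{rank}(A)$, and $\|\cdot\|_2$ is the Euclidean norm of a vector or the spectral norm of a matrix. We write $\Pi^F_{B,k}(A)$ for a best Frobenius norm approximation to $A$ among matrices of rank at most $k$ whose rows lie in the row space of $B$.

Let the columns of $V$ be an orthonormal basis of that row space. By Pythagoras, $\|A-XV^T\|_F^2=\|A-AVV^T\|_F^2+\|AV-X\|_F^2$. Over $X$ of rank at most $k$, this is minimized by the truncated SVD $[AV]_k$. Hence $\tilde A_k=[AV]_kV^T$ satisfies

$$
\|A-\tilde A_k\|_F=\|A-\Pi^F_{B,k}(A)\|_F. \tag{2}
$$

When $B$ is rank deficient, an implementation may keep extra orthonormal columns in $V$. This can only decrease the left side of (2), so all our upper bounds still apply.

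The plan of our proof comes from the row sampling analysis of Frieze, Kannan and Vempala [5]; see also [6], and [7] for random projections. They estimate each leading singular direction by an unbiased combination of sketch rows and add the variances. Our contribution is to carry that estimator through FD.

### 2.1 Sparse Subspace Embedding (SpEmb)

A SpEmb matrix with $\ell$ rows has one nonzero entry in each column. Its position is uniform among the $\ell$ rows, its value is a uniform sign, and all these choices are independent. This is the CountSketch matrix [8], brought to low rank approximation in [2]. Lemma 1 below adapts its standard variance calculation, found for example in [9], to the block structure of SpFD.

### 2.2 Frequent Directions (FD)

Split a matrix $C\in\mathbb R^{q\ell\times d}$ into consecutive blocks $C_1,\dots,C_q$ of $\ell$ rows. FD starts with $B_1=C_1$. For $i=2,\dots,q$, it computes the singular values $\sigma_1\ge\sigma_2\ge\cdots$ and right singular vectors $v_1,v_2,\dots$ of

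$$
\begin{bmatrix}B_{i-1}\\ C_i\end{bmatrix},
$$

and takes $B_i$ to have the rows $(\sigma_j^2-\sigma_{\ell+1}^2)^{1/2}v_j^T$, $1\le j\le\ell$. If $d\le\ell$, missing singular values and rows are zero. The output is $B=B_q$. Lemma 2 below is the usual FD guarantee [3], [4], and its proof follows Liberty [10].

Other randomized variants of FD have been analyzed through the covariance error $\|A^TA-B^TB\|_2$. This is done in [11] for subsampled Hadamard transforms and in [12] for block Krylov iteration. The latter then passes to low rank error by a lemma of Huang [13], which bounds the excess error by $2k$ times the covariance error. Our argument needs neither a covariance bound against $A$ nor this conversion.

## 3 Error Analysis of SpFD

Append zero rows to $A$, if necessary, so that $q$ divides $n$. Let

$$
S=\operatorname{diag}(S_1,\dots,S_q)\in\mathbb R^{q\ell\times n},
$$

where the $S_i$ are independent $\ell\times(n/q)$ SpEmb matrices. Let $P$ be an independent, uniformly random $n\times n$ permutation matrix, which [1] generates by the Fisher–Yates shuffle. Put $T=SP$.

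> **Algorithm 1** SpFD [1, Algorithm 3]
>
> **Input:** $A$, rank parameter $k$, sketch size $\ell$, number of blocks $q$.
> **Output:** $\tilde A_k$ and $B$.
>
> 1. Form $C=TA$.
> 2. Run FD on $C$ to get $B\in\mathbb R^{\ell\times d}$ and an orthonormal basis $V$ of its row space.
> 3. Return $\tilde A_k=[AV]_kV^T$ and $B$.

### 3.1 Main Theorem

We prove one lemma for each of the first two steps of Algorithm 1, beginning with the random step.

**Lemma 1.** *For fixed $x,y\in\mathbb R^n$,*

$$
\mathbb E\big[(\langle Tx,Ty\rangle-\langle x,y\rangle)^2\big]\le\frac{2}{q\ell}\|x\|_2^2\|y\|_2^2, \tag{3}
$$

$$
\mathbb E\big[\|Tx\|_2^2\|Ty\|_2^2\big]\le\Big(1+\frac2{q\ell}\Big)\|x\|_2^2\|y\|_2^2. \tag{4}
$$

*Proof.* Column $i$ of $T$ is $s_ie_{g(i)}$, where $g$ is a random map and the $s_i$ are independent uniform signs, independent of $g$. For $i\ne j$, the event $g(i)=g(j)$ requires that $P$ put $i$ and $j$ in the same block and that the block's SpEmb matrix send them to the same row. Thus

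$$
\mathbb P[g(i)=g(j)]=\frac{n/q-1}{n-1}\cdot\frac1\ell\le\frac1{q\ell}.
$$

Expanding the inner product gives

$$
\langle Tx,Ty\rangle-\langle x,y\rangle=\sum_{i<j}s_is_j\,\mathbf 1_{g(i)=g(j)}\,(x_iy_j+x_jy_i).
$$

The products $s_is_j$, $i<j$, are uncorrelated, with mean zero and variance one. So this sum has mean zero, and its second moment is at most

$$
\frac1{q\ell}\sum_{i<j}(x_iy_j+x_jy_i)^2\le\frac2{q\ell}\sum_{i\ne j}x_i^2y_j^2,
$$

which proves (3). Taking $y=x$ shows that $\|Tx\|_2^2$ has mean $\|x\|_2^2$ and variance at most $\frac2{q\ell}\|x\|_2^4$. Hence $\mathbb E\|Tx\|_2^4\le(1+\frac2{q\ell})\|x\|_2^4$, and (4) follows by the Cauchy–Schwarz inequality. ∎

The second lemma is deterministic.

**Lemma 2.** *Let $B$ be the output of FD on $C$, and let $N$ be the orthogonal projector onto the null space of $B$. Then $\|CN\|_2^2\le\|C\|_F^2/(\ell+1)$.*

*Proof.* In the notation of Section 2.2, step $i$ discards the matrix

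$$
D_i=B_{i-1}^TB_{i-1}+C_i^TC_i-B_i^TB_i=\sum_j\min(\sigma_j^2,\sigma_{\ell+1}^2)\,v_jv_j^T.
$$

We have $\|D_i\|_2=\sigma_{\ell+1}^2\le\operatorname{tr}(D_i)/(\ell+1)$, and the sum telescopes to $\sum_{i=2}^qD_i=C^TC-B^TB$. For a unit vector $x$ with $Bx=0$, therefore,

$$
\|Cx\|_2^2=\sum_{i=2}^q x^TD_ix\le\frac{\operatorname{tr}(C^TC-B^TB)}{\ell+1}\le\frac{\|C\|_F^2}{\ell+1}.\qquad∎
$$

The two lemmas now give the main result, whose last clause is Theorem 1 of [1].

**Theorem 1.** *Let $\tilde A_k$ and $B$ be the output of Algorithm 1 with $q\ge2$. Then*

$$
\mathbb E\|A-\Pi^F_{B,k}(A)\|_F^2\le\|A-A_k\|_F^2+\Big(2+\frac4q\Big)\frac k\ell\,\|A\|_F^2. \tag{5}
$$

*Consequently, if $\varepsilon,\delta\in(0,1)$, $q\ge4$ and $\ell\ge3k/(\varepsilon\delta)$, then with probability at least $1-\delta$,*

$$
\|A-\tilde A_k\|_F^2=\|A-\Pi^F_{B,k}(A)\|_F^2\le\|A-A_k\|_F^2+\varepsilon\|A\|_F^2. \tag{6}
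$$

*In particular, this holds whenever (1) is satisfied.*

*Proof.* Let $w_1,\dots,w_k$ be leading left singular vectors of $A$, so that $A_k=\sum_i w_iw_i^TA$, and let $N$ be as in Lemma 2. The matrix $A_k(I-N)$ has rank at most $k$, and its rows lie in the row space of $B$. The columns of $A-A_k$ are orthogonal to those of $A_kN$. Hence

$$
\|A-\Pi^F_{B,k}(A)\|_F^2\le\|(A-A_k)+A_kN\|_F^2=\|A-A_k\|_F^2+\sum_{i=1}^k\|w_i^TAN\|_2^2. \tag{7}
$$

Fix $w=w_i$ and split

$$
w^TAN=\big(w^TA-(Tw)^TC\big)N+(Tw)^TCN.
$$

Using $\|N\|_2\le1$ on the first term and Lemma 2 on the second, we get

$$
\|w^TAN\|_2^2\le2\,\|w^TA-(Tw)^TC\|_2^2+\frac2{\ell+1}\,\|Tw\|_2^2\,\|C\|_F^2. \tag{8}
$$

Let $a_1,\dots,a_d$ be the columns of $A$. Entry $j$ of $w^TA-(Tw)^TC$ is $\langle w,a_j\rangle-\langle Tw,Ta_j\rangle$, and $\|C\|_F^2=\sum_j\|Ta_j\|_2^2$. Applying (3) and (4) to each pair $(w,a_j)$ and summing over $j$ gives

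$$
\mathbb E\|w^TAN\|_2^2\le\Big[\frac4{q\ell}+\frac2{\ell+1}\Big(1+\frac2{q\ell}\Big)\Big]\|A\|_F^2\le\Big(\frac4{q\ell}+\frac2\ell\Big)\|A\|_F^2,
$$

where the last step uses $1+\frac2{q\ell}\le\frac{\ell+1}\ell$ for $q\ge2$. Together with (7), this proves (5).

The excess $\|A-\Pi^F_{B,k}(A)\|_F^2-\|A-A_k\|_F^2$ is nonnegative because $A_k$ is optimal. If $q\ge4$ and $\ell\ge3k/(\varepsilon\delta)$, its mean is at most $\varepsilon\delta\|A\|_F^2$ by (5). Markov's inequality and (2) give (6).

Finally, (1) implies $3k/(\varepsilon\delta)\le\ell\le5k/(\varepsilon\delta)$, and so $q\ge12(k+1)/(5\varepsilon)>4$. ∎

### 3.2 Comparison with the Original Analysis

Nothing in this subsection is needed for the proof above.

- **Fewer ingredients.** The proof uses no subspace embedding, pseudoinverse or union bound, and it never examines the singular vectors of $B$. The only random object that depends on the FD process is $N$, and it is absent from the right side of (8).

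- **Weaker hypothesis.** Condition (1) forces the number of blocks to grow at least like $k/\varepsilon$. Theorem 1 needs only four blocks, and hence three SVDs inside FD. Its condition on $q$ admits the values $q=5,10,50$ used in the experiments of [1], for every $k$.

- **A dependence issue is avoided.** Inequality (10) of [1] asserts that $\|TAV_k\|_F^2\le(1+\varepsilon_0)\|AV_k\|_F^2$ with high probability, where $V_k$ holds the top $k$ right singular vectors of $B$. It is deduced from an embedding lemma for a fixed subspace, but $V_k$ depends on $T$, and the inequality can fail.

  To see this, take $A=I_n$ and $k=1$, with $q\ge2$ and $\ell$ fixed. The leading vector $v$ computed by FD is a unit vector in the row space of $T$. The rows of $T$ are orthogonal, and their squared lengths are binomial with mean $n/(q\ell)$. Since $\|Tv\|_2^2$ is at least the smallest nonzero squared length, it tends to infinity in probability as $n\to\infty$, whereas $\|Av\|_2=1$. Our proof applies Lemma 1 only to vectors determined by $A$, and so confirms that the theorem itself is correct.

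## 4 Concluding Remarks

We have proved the SpFD error bound of Teng and Chu by following each leading singular vector through the two stages of the algorithm. The same argument bounds the expected error and removes the quadratic condition on the intermediate sketch size. We close with three observations.

- The matrix $T$ enters only through (3) and (4). Theorem 1 therefore holds for any random $q\ell\times n$ matrix that satisfies these two estimates.

- The uniformity of $P$ affects only the constant. For any $P$ independent of $S$, including $P=I$, the collision probability in Lemma 1 is at most $1/\ell$. Then (3) and (4) hold with $\ell$ in place of $q\ell$, and (8) yields (5) with $7$ in place of $2+4/q$.

- Like the theorem in [1], our bound is additive and concerns the Frobenius norm. Relative error and spectral norm bounds for SpFD are not addressed here.

## References

[1] D. Teng and D. Chu, "A fast frequent directions algorithm for low rank approximation," *IEEE Trans. Pattern Anal. Mach. Intell.*, DOI 10.1109/TPAMI.2018.2839198. Numbering follows arXiv:1705.07140.

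[2] K. L. Clarkson and D. P. Woodruff, "Low rank approximation and regression in input sparsity time," in *Proc. STOC*, 2013.

[3] E. Liberty, "Simple and deterministic matrix sketching," in *Proc. KDD*, 2013.

[4] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff, "Frequent directions: Simple and deterministic matrix sketching," *SIAM J. Comput.*, vol. 45, no. 5, 2016.

[5] A. Frieze, R. Kannan, and S. Vempala, "Fast Monte-Carlo algorithms for finding low-rank approximations," *J. ACM*, vol. 51, no. 6, 2004.

[6] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, "Matrix approximation and projective clustering via volume sampling," *Theory of Computing*, vol. 2, 2006.

[7] T. Sarlós, "Improved approximation algorithms for large matrices via random projections," in *Proc. FOCS*, 2006.

[8] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," in *Proc. ICALP*, 2002.

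[9] K. Weinberger, A. Dasgupta, J. Langford, A. Smola, and J. Attenberg, "Feature hashing for large scale multitask learning," in *Proc. ICML*, 2009.

[10] E. Liberty, "Even simpler deterministic matrix sketching," arXiv:2202.01780, 2022.

[11] X. Chen, H. Yang, S. Zhao, M. R. Lyu, and I. King, "Making online sketching hashing even faster," arXiv:2010.04948, 2020.

[12] C. Wang, Q. Yi, X. Liao, and Y. Wang, "An improved frequent directions algorithm for low-rank approximation via block Krylov iteration," arXiv:2109.11703, 2021.

[13] Z. Huang, "Near optimal frequent directions for sketching dense and sparse matrices," *J. Mach. Learn. Res.*, vol. 20, no. 56, 2019.
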